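# Energy Balancing in Growing Dimension: Efficiency without Tuning and Failure of the Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy balancing weights adjust for confounding with no propensity model, outcome model or penalty. We show that they converge to the true inverse propensity weights when the number of covariates diverges, however slowly. Our bound is non-asymptotic and allows dependent, discrete or irregularly distributed covariates. Under a smoothness condition on the outcome regressions, the plain weighted estimator of the average treatment effect attains the semiparametric efficiency bound. The same mechanism invalidates the bootstrap that is recommended for these weights, and we find its exact limit. In a balanced randomized experiment with a constant effect, nominal 95% intervals have limiting coverage 89.6% under the nonparametric bootstrap and 67.3% under the Bayesian bootstrap. Among all bootstraps with independent light-tailed multipliers, exactly one is valid, namely half-sampling. The results also cover three-way energy balancing.

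## 1 Introduction

Observational comparisons are confounded when the treatment groups differ in their covariates. Weighting removes such differences without using outcomes. Ideally, a weighted estimate of the average treatment effect (ATE) attains the efficiency bound of Hahn (1998) and comes with valid confidence intervals.

The standard nonparametric routes to this goal involve a tuning parameter. Sieve methods choose a number of basis functions (Hirano et al., 2003; Chan et al., 2016). Kernel and minimax methods penalize the squared weights (Wong and Chan, 2018; Kallus, 2020; Hirshberg and Wager, 2021), and it is the penalty that identifies the limit of the weights.

The energy balancing weights (EBWs) of Huling and Mak (2020) dispense with tuning. They minimize an energy distance over all nonnegative weights, and they performed well in studies with 65 to 86 covariates. Huling and Mak established root-$n$ consistency in fixed dimension, assuming that the fitted weights are $O(n^{1/3})$. They left the asymptotic variance open and recommended the bootstrap. For modified treatment policies, Jiang and Huling (2023) obtained asymptotic normality after adding an outcome model, and left efficiency open. Santra et al. (2026) cautioned that the bootstrap may fail for distributional balancing and proposed subsampling. Bootstrap failure is well known for matching (Abadie and Imbens, 2008).

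We settle both efficiency and bootstrap validity when the dimension $p$ grows. The key is that the matrix of distances supplies its own penalty. Such self-induced regularization is known for kernel regression when $p$ is a power of $n$ and the design is highly structured (El Karoui, 2010; Liang and Rakhlin, 2020; Ghorbani et al., 2021). It is insufficient for consistency in fixed dimension (Rakhlin and Zhai, 2019). Predictions between these regimes concern uniform data on a sphere and rest on an unproved Gaussian universality ansatz (Mallinar et al., 2022; Medvedev et al., 2024).

Our argument uses no information on eigenfunctions. It rests on an inequality for Gaussian kernel matrices that holds for every point configuration, and on a multiscale bound that handles the nonnegativity constraints. As in Hirshberg and Wager (2021), we compare the fitted weights with oracle weights. We make no assumption on the fitted weights.

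Section 2 gives the setup and the matrix inequality. Section 3 treats the weights and efficiency, and Section 4 treats the bootstrap. Section 5 revisits the standard errors reported by Huling and Mak, and Section 6 concludes. Proofs are in Appendix A.

## 2 Weighted Energy Distance and Implicit Penalization

### 2.1 Setup

Let $(X_i,A_i,Y_i)$, $i\le n$, be i.i.d., with $X_i\in\mathbb R^p$ of law $F$ and $A_i\in\{0,1\}$. Both $p$ and the law of the data may depend on $n$. Write
$$\pi_a(x)=\mathbb P(A=a\mid X=x),\qquad \mu_a(x)=\mathbb E(Y\mid X=x,A=a),\qquad \varepsilon_i=Y_i-\mu_{A_i}(X_i).$$
Under the usual identifying assumptions, the ATE is $\tau=\mathbb E\{\mu_1(X)-\mu_0(X)\}$. Its efficiency bound is
$$V=\operatorname{Var}\{\mu_1(X)-\mu_0(X)\}+\mathbb E\{\varepsilon^2/\pi_A(X)^2\}.$$

EBWs are unchanged by a common rescaling of the covariates, so we take bounded covariates to satisfy $\|X\|\le1$ throughout. Let $\mathcal H$ be the reproducing kernel Hilbert space on the unit ball with kernel
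$$K(x,y)=1+\|x\|+\|y\|-\|x-y\|.$$
This is the native space of the energy distance.

### 2.2 Energy balancing weights

For $z\in\mathbb R^n$ with zero sum, put $\mathcal E(z)=-\sum_{i,j}z_iz_j\|X_i-X_j\|$. Let $m_i\ge0$ be the multiplicity of unit $i$, so that $m=\mathbf 1$ for the original sample. Let $S_a=\{i:A_i=a,\ m_i>0\}$. The weights $\hat v_0,\hat v_1$ minimize
$$\mathcal E(v_0-m)+\mathcal E(v_1-m)+(\gamma^{-1}-1)\,\mathcal E(v_1-v_0)\tag{1}$$
over vectors $v_a\ge0$ supported on $S_a$ with $\sum_iv_{ai}=\sum_im_i$. The estimator is
$$\hat\tau(m)=\sum_i(\hat v_{1i}-\hat v_{0i})Y_i\Big/\sum_im_i,\qquad \hat\tau=\hat\tau(\mathbf 1).$$

The choice $\gamma=1$ gives the EBWs, and $\gamma=1/2$ gives the three-way or improved weights (iEBWs). All results hold for both. In the notation of Huling and Mak, $v_{ai}=(n/n_a)w_iI(A_i=a)$. Any minimizer that is a measurable function of $(X_i,A_i,m_i)_{i\le n}$ may be used. If some $S_a$ is empty, we set the weights and the estimator to zero.

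### 2.3 The penalty hidden in the energy distance

Let $G_t$ be the matrix with entries $e^{-t\|X_i-X_j\|^2}$. Schoenberg's classical representation is
$$\mathcal E(z)=\int_0^\infty z^\top G_tz\;\omega(dt),\qquad \omega(dt)=\frac{dt}{2\sqrt\pi\,t^{3/2}}.\tag{2}$$
For small $t$, the matrix $G_t$ is nearly of low rank and enforces balance. For large $t$, it is nearly the identity and penalizes the weights. The next result limits how long any part of the spectrum can remain between these states. Functions of matrices are defined spectrally.

**Proposition 1.** *For any $n$ points in any dimension, and any Lipschitz $\chi:[0,\infty)\to\mathbb R$,*
$$\int_0^\infty\sum_{i,j}\chi(G_t)_{ij}^2\,\|X_i-X_j\|^2\,dt\le n\int_0^\infty\chi'(x)^2\,dx .$$

We will deduce that, in high dimension, $\mathcal E$ is close to a low-rank form plus a diagonal penalty. The penalty varies from unit to unit, but smoothly enough that it does not distort the limit of the weights.

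## 3 Asymptotic Properties of Energy Balancing Weights

### 3.1 Convergence to the inverse propensity weights

Let $\mathcal P_D$ be the set of polynomials of degree at most $D$ whose coefficients have absolute sum at most $p^D$. Define
$$\alpha_D=\max_a\min_{Q\in\mathcal P_D}\|1/\pi_a-Q\|_{L^2(F)},\qquad d=\min(p,\log n),\qquad \ell=\log(ep/d),$$
$$\delta=\ell\,\alpha_D^2+\frac{D\,\ell^2\log p}{d}.$$
The integer $D\ge1$ appears only in the analysis.

**Theorem 3.1.** *Let $n\ge3$, $p\ge2$ and $m=\mathbf 1$. Suppose that, for constants $\eta>0$ and $C_0\ge1$:*

- **(A1)** *$\pi_0,\pi_1\ge\eta$;*
- **(A2)** *$\mathbb P(\|X-x\|\le r)\le(C_0r)^d+n^{-2}$ for all $x$ and all $r>0$.*

*There are $c,C>0$, depending only on $\eta$ and $C_0$, such that whenever $\delta\le c$,*
$$\mathbb E\Big[\frac1n\sum_{i=1}^n\Big(\hat v_{A_i,i}-\frac1{\pi_{A_i}(X_i)}\Big)^2\Big]\le C\delta,\tag{3}$$
*and, for every $g\in\mathcal H$,*
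$$\mathbb E\Big[\Big\{\frac1n\sum_{i=1}^n(\hat v_{ai}-1)g(X_i)\Big\}^2\Big]\le C\delta\,n^{-1-1/p}\|g\|_{\mathcal H}^2.\tag{4}$$

In a randomized experiment with $p\le\log n$, the bound in (3) is $C(\log p)/p$, uniformly in $n$. By Cauchy–Schwarz and comparison with the oracle estimator, (3) also gives $\mathbb E|\hat\tau-\tau|\le C(\delta\,\mathbb EY^2)^{1/2}$. Consistency therefore needs no continuity of $\mu_a$.

Assumption (A2) only prevents the covariates from clumping. Write $X=Z/\sqrt p$. A volume bound shows that (A2) holds if $Z\in[-1,1]^p$ has any density bounded by $C^p$. No smoothness, lower bound or independence is needed. Counting points in Hamming balls shows that it also holds if $Z\in\{-1,1\}^p$ has point masses at most $e^{-c'p}$ and $p\ge(4/c')\log n$.

Some functions are balanced far more accurately than (4) indicates. For bounded $\psi$ with $\int\psi\,dF=0$, write $U\psi(x)=\int\|x-y\|\psi(y)\,dF(y)$.

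**Proposition 2.** *Under (A1) and for $p\ge4$,*
$$\mathbb E\Big|\frac1n\sum_i(\hat v_{ai}-1)\,U\psi(X_i)\Big|\le\frac{C\|\psi\|_\infty}n .$$

### 3.2 Semiparametric efficiency

**Theorem 3.2.** *Suppose (A1) and (A2) hold with fixed constants, and that, as $n\to\infty$:*

- **(A3)** *$p\to\infty$, and $\delta\to0$ for some sequence $D=D_n$;*
- **(A4)** *$\mathbb E(Y^4\mid X,A)$ is uniformly bounded, and $\mathbb E(\varepsilon^2\mid X,A)$ is uniformly bounded away from zero;*
- **(A5)** *up to an additive constant, $\mu_a=g_a+U\psi_a$ $F$-almost surely, with $\|g_a\|_{\mathcal H}^2=O(n^{1/p})$ and $\|\psi_a\|_\infty=o(\sqrt n)$.*

*Then*
$$\sqrt n(\hat\tau-\tau)=\frac1{\sqrt n}\sum_{i=1}^n\Big\{\mu_1(X_i)-\mu_0(X_i)-\tau+\frac{(2A_i-1)\varepsilon_i}{\pi_{A_i}(X_i)}\Big\}+o_P(1),$$
*and $\sqrt{n/V}\,(\hat\tau-\tau)\to N(0,1)$ in distribution.*

We comment on the new assumptions. Consider a randomized experiment, or a logistic model in $Z$ that satisfies (A1) and has a coefficient vector of bounded norm. Taylor expansion of the exponential gives $\alpha_D\le Ce^{-D}$ for large $p$. Taking $D=\lceil\log\log p\rceil$, we see that (A3) holds whenever $p\to\infty$ and $(\log p)^4=O(\log n)$.

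Assumption (A5) is a quantitative form of the native space assumption of Huling and Mak. For fixed $D$, it admits every polynomial in $\mathcal P_D$ when $p\log p=o(\log n)$. It also does so when $\log p=o(\log n)$ and $Z$ is binary with all point masses at least $n^{-1/4}2^{-p}$. These claims are verified in Appendix A.7.

### 3.3 Polynomially many covariates

Faster growth of $p$ can be handled when the observations are nearly orthogonal.

**Theorem 3.3.** *Assume (A1), and replace (A2) and (A3) by the following:*

- **(A2′)** *$p\to\infty$ and $\log n/\log p\to\kappa\in(1,\infty]$, where $\kappa$ is not an integer. For a constant $r_0>0$ and every $\epsilon>0$, with probability tending to one, $\max_{i,j}|X_i^\top X_j-r_0^2I(i=j)|\le p^{\epsilon-1/2}$.*
- **(A3′)** *There are $Q_a\in\mathcal H$ with $\|1/\pi_a-Q_a\|_{L^2(F)}\to0$ and $\|Q_a\|^2_{\mathcal H}=O(n^{1-c'})$ for some $c'>0$.*

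*Then the average inside the expectation in (3) tends to zero in probability. If (A4) and (A5) also hold, so do the conclusions of Theorem 3.2.*

For example, let $Z$ have i.i.d. centered coordinates with a fixed bounded density on $[-1,1]$, and let treatment be assigned as in Section 3.2. Hoeffding's inequality gives the inner product condition when $(\log p)^4\ge\log n$. Theorems 3.1 and 3.3 then show that the weights converge for *every* sequence $p\to\infty$ with $p=n^{o(1)}$.

## 4 Bootstrap Inference

Let $\hat\tau^*=\hat\tau(m)$, where $m$ is drawn independently of the data in one of two ways.

- **(R1)** The nonparametric bootstrap: $m$ is multinomial with $n$ draws and equal probabilities. Put $q=1-e^{-1}$.
- **(R2)** A multiplier bootstrap: the $m_i\ge0$ are i.i.d. from a fixed law with mean one, variance one and some finite exponential moment. Put $q=\mathbb P(m_1>0)$.

Under (R1), $\hat\tau^*$ is the estimator recomputed on the resample, because only the total weight on the copies of a unit matters. Exponential multipliers give the Bayesian bootstrap. Multipliers in $\{0,2\}$ give half-sampling (McCarthy, 1969): keep each unit with probability $1/2$ and recompute the estimator.

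**Theorem 4.1.** *Assume (A1), (A4) and (A5), together with either (A2)–(A3) or (A2′)–(A3′). Let*
$$V_0=\operatorname{Var}\{\mu_1(X)-\mu_0(X)\}+\gamma^2\,\mathbb E\varepsilon^2,\qquad V^*=V_0+\frac{1-q}{q}\,(V-V_0).$$
*Then, with $\Phi$ the standard normal distribution function,*
$$\sup_x\Big|\mathbb P\{\sqrt n(\hat\tau^*-\hat\tau)\le x\mid\text{data}\}-\Phi\big(x/\sqrt{V^*}\big)\Big|\to0\quad\text{in probability}.$$
*The percentile interval of nominal level $2\Phi(z)-1$ has coverage $2\Phi(z\sqrt{V^*/V})-1+o(1)$. Half-sampling has $V^*=V$. Every other scheme in (R1) or (R2) has $\limsup V^*/V<1$.*

The reason is that a valid bootstrap would ordinarily give unit $i$ the weight $m_i/\pi_{A_i}(X_i)$. The proof shows that energy balancing gives it approximately
$$\gamma m_i+\Big\{\frac1{\pi_{A_i}(X_i)}-\gamma\Big\}\frac{I(m_i>0)}q .$$
Copies of a unit lie at distance zero from each other. A unit drawn three times therefore represents no more of the opposite treatment group than a unit drawn once.

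Table 1 gives the limits in the simplest case.

**Table 1.** Limits for $\pi_1=1/2$ and a constant treatment effect.

| Scheme | $\sqrt{V^*/V}$, EBW | 95% coverage, EBW | $\sqrt{V^*/V}$, iEBW | 95% coverage, iEBW |
|---|---|---|---|---|
| Nonparametric | 0.83 | 89.6% | 0.78 | 87.4% |
| Bayesian | 0.50 | 67.3% | 0.25 | 37.6% |
| Half-sampling | 1 | 95% | 1 | 95% |

The failure also occurs in every sufficiently large fixed dimension. Take $Z$ uniform on the cube, $\pi_1=1/2$ and $Y$ independent standard normal noise. If the nonparametric bootstrap were valid for arbitrarily large fixed $p$, a diagonal sequence with $n\ge e^p$ would contradict Theorem 4.1.

## 5 Standard Errors in the Critical Care Studies

Huling and Mak (2020) computed standard errors by the nonparametric bootstrap. In all four of their studies, EBW and iEBW had smaller standard errors than the other weighting methods. Table 2 divides their reported values by those for empirical calibration weights.

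**Table 2.** Reported bootstrap standard errors, relative to calibration weights.

| Study | $n$ | $p$ | EBW | iEBW |
|---|---|---|---|---|
| Right heart catheterization | 5735 | 65 | 0.83 | 0.81 |
| Echocardiography | 6361 | 77 | 0.81 | 0.78 |
| Arterial catheters | 2522 | 81 | 0.72 | 0.69 |
| Mechanical power | 5014 | 86 | 0.72 | 0.69 |

These ratios are of the size that Table 1 predicts with no real gain in precision. Theorem 4.1 also predicts their order: iEBW has the smaller bootstrap variance, although both estimators have asymptotic variance $V$. The comparison is only suggestive, since our results are asymptotic and calibration weights need not be efficient. It does indicate that much of the apparent advantage may come from the bootstrap.

## 6 Discussion

With many covariates, energy balancing is efficient as originally defined, and its intervals should be computed by half-sampling. Neither step requires a model or a tuning parameter.

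Our results have limits. We do not show that the rate in (3) is sharp, and the constants are not small enough for numerical guarantees. Integer values of $\kappa$ are excluded from Theorem 3.3. Finally, (A5) is a real restriction when $p$ is large. Without it the weights still converge, but the remaining imbalance in $\mu_a$ need not be $o_P(n^{-1/2})$.

## Appendix A: Technical Proofs

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\circ$ for the entrywise product, and $P^\perp=I-P$. All projections are orthogonal. A function is identified with its vector of values at the $X_i$, and $K$ also denotes the Gram matrix. Thus $\mathcal E(z)=z^\top Kz$ for zero-sum $z$. Constants may depend on the constants in the assumptions and on the resampling scheme, but not on $n$, $p$ or $D$.

### A.1 Proposition 1

Let $\Theta(x)=\int_0^\infty\min(x,y)\chi'(y)^2dy$, assuming $\int\chi'^2<\infty$. Since $\operatorname{tr}G_t=n$,
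$$0\le\operatorname{tr}\Theta(G_t)\le n\int\chi'^2.$$
Let $M_l$ be the diagonal matrix of the $l$th coordinates of the points. In terms of commutators, $\partial_tG_t=-\sum_l[M_l,[M_l,G_t]]$. Work in an orthonormal eigenbasis of $G_t$, with eigenvalues $x_a$. Then
$$\partial_t\operatorname{tr}\Theta(G_t)=\operatorname{tr}\{\Theta'(G_t)\,\partial_tG_t\}=\sum_{l,a,b}\{\Theta'(x_b)-\Theta'(x_a)\}(x_a-x_b)(M_l)_{ab}^2.$$
The coefficient of $(M_l)_{ab}^2$ equals $(x_a-x_b)\int_{x_b}^{x_a}\chi'^2$. By Cauchy–Schwarz it is at least $\{\chi(x_a)-\chi(x_b)\}^2$, as in the Stroock–Varopoulos inequality. The derivative is therefore at least
$$\sum_l\|[M_l,\chi(G_t)]\|^2=\sum_{i,j}\chi(G_t)_{ij}^2\|X_i-X_j\|^2 .$$
Integrating over $t$ completes the proof. ∎

### A.2 Lemmas on the constrained problem

In this subsection we condition on the covariates and assume only (A1) and $p\ge4$. We treat $m=\mathbf 1$ (with $q=1$), (R1) and (R2) together.

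Let $I_i=I(m_i>0)$, with average $\bar I$. Under (R1), put $\hat q=\max(\bar I,1/2)$ and $b_i=1+(I_i-\bar I)/\hat q$. Otherwise put $\hat q=q$ and $b_i=I_i/q$. Define
$$h_a=1/\pi_a-\gamma\ge0,\qquad u_{ai}=I(A_i=a)\{\gamma m_i+h_a(X_i)b_i\},$$
$$s_a=\hat v_a-m,\qquad\xi_a=u_a-m,\qquad\Delta_a=\hat v_a-u_a.$$
For $m=\mathbf 1$, the vector $u_a$ contains the true inverse propensity weights.

We regard $s,\xi,\Delta$ as $n\times2$ matrices and write
$$\langle y,y'\rangle_B=\operatorname{tr}(y^\top By'\,\Gamma),\qquad \Gamma=\begin{pmatrix}1&\gamma-1\\ \gamma-1&1\end{pmatrix}.$$
The eigenvalues of $\Gamma$ lie in $[1/2,3/2]$, and the objective (1) equals $\gamma^{-1}\langle s,s\rangle_K$.

Let $\Omega$ be the event that $S_0$ and $S_1$ are nonempty and, under (R1), that $\bar I\ge1/2$. On $\Omega$ we have $b_i=I_i/\hat q$, so $u_a\ge0$ is supported on $S_a$. By (A1) and the bounded differences inequality, $\mathbb P(\Omega^c)\le Ce^{-cn}$. The $\ell^1$ norms of $s_a$ and $\Delta_a$ are at most $C(n+\sum m_i)$, so $\Omega^c$ contributes negligibly to all the stated results. From now on, expectations involving $\hat v$ are restricted to $\Omega$.

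Let $L$ have i.i.d. coordinates with density $e^{-|x|}/2$. Call a random vector $\zeta$ *dominated* if $\mathbb E\mathcal F(\zeta)\le\mathbb E\mathcal F(CL)$ for all convex $\mathcal F\ge0$. Such a vector satisfies $\mathbb E\zeta^\top B\zeta\le C\operatorname{tr}B$ for all $B\succeq0$.

**Lemma A.1.** *The vectors $\mathbf 1-u_a$ and $\xi_a$ are dominated.*

*Proof.* A sum of two dominated vectors is dominated, by convexity. Conditional expectations preserve domination, by Jensen's inequality. So does multiplication by an independent bounded diagonal matrix, because a diagonal contraction is a convex combination of sign matrices.

A vector with independent, centered, uniformly subexponential coordinates is dominated. To see this, symmetrize it using Jensen's inequality. Couple the result to have the signs of $L$ and moduli that are functions of $|L_i|$ bounded by $C(1+|L_i|)$. Given the moduli, the sign matrix argument lets us replace it by $C(L+\operatorname{sign}L)$, and $\operatorname{sign}L=\mathbb E(L\mid\operatorname{sign}L)$.

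Now
$$u_{ai}-1=\Big\{\frac{I(A_i=a)}{\pi_a(X_i)}-1\Big\}+I(A_i=a)\{\gamma(m_i-1)+h_a(X_i)(b_i-1)\}.$$
It therefore remains to treat $m-\mathbf 1$ and $b-\mathbf 1$ under (R1).

Let $T_j$ be the centered count vector after $j$ draws, and let $N$ be an independent Poisson variable with mean $n$. Then $T_N=y-\mathbb E(y\mid N)$, where $y$ has i.i.d. centered Poisson coordinates. Hence $T_N$ is dominated. Moreover,
$$\mathbb E(T_N\mid T_n)=\frac{\mathbb E\min(N,n)}n\,T_n,$$
and the factor is at least $1/2$. Thus $T_n=m-\mathbf 1$ is dominated.

Given $n\bar I=j<n$, the vector $(I_i)$ has the law of the indicator of the $j$ largest coordinates of $L$. The conditional mean of $L$ given this indicator is $c_j(I_i-\bar I)_{i\le n}$. Here $c_j$ is the expected gap between the mean of the $j$ largest coordinates and the mean of the others. If $x$ separates the two groups, that gap is at least $n^{-1}\sum|L_i-x|$. Hence $c_j\ge\mathbb E|L_1-L_2|/2$, and $b-\mathbf 1$ is dominated. If $j=n$, then $b=\mathbf 1$. ∎

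Define the convex function $\Psi_\epsilon(\zeta)=\min\{z^\top Kz:\|z-\zeta\|_\infty\le\epsilon\}$. For $f\in\mathcal H$, with $\|f\|_1=\sum_i|f(X_i)|$,
$$|\zeta^\top f|\le\epsilon\|f\|_1+\Psi_\epsilon(\zeta)^{1/2}\|f\|_{\mathcal H}.\tag{5}$$

**Lemma A.2.** *If $\zeta$ is dominated and $P$ is a projection of rank at most $N$, where $N\ge1$, then $\mathbb E\Psi_\epsilon(P\zeta)\le C\epsilon^{-2}N^{1-1/p}$.*

*Proof.* By convexity and scaling we may take $\zeta=L$. Put
$$r_j=3\cdot2^jN^{-1/p},\qquad N_j=2^{-jp}N,\qquad\epsilon_j=2^{-j-1}\epsilon .$$
Let $J\ge0$ be the smallest integer with $r_{J+1}>1$. For $1\le j\le J$, partition the unit ball into at most $(3/r_j)^p=N_j$ cells of diameter at most $2r_j$. Let $P_j$ average a vector within these cells, and let $P_0=P$.

Starting from $z_{-1}=L$, obtain $z_j$ by soft-thresholding each coordinate of $P_jz_{j-1}$ at level $\epsilon_j$. Then
$$z=z_J+\sum_{j=0}^{J-1}P_{j+1}^\perp z_j\qquad\text{satisfies}\qquad\|z-PL\|_\infty\le\epsilon .$$

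Each $z_j$ is an odd, 1-Lipschitz function of $L$. Its $i$th coordinate is locally zero outside the event $\{|(P_jz_{j-1})_i|\ge\epsilon_j\}$, whose probability we call $\theta_{ji}$. The Poincaré inequality $\operatorname{Var}\mathcal F(L)\le4\mathbb E\|\nabla\mathcal F(L)\|^2$ (Bobkov and Ledoux, 1997) gives
$$\mathbb E(y^\top z_j)^2\le4\sum_i\theta_{ji}y_i^2\qquad(y\in\mathbb R^n).\tag{6}$$
In particular $\mathbb Ez_jz_j^\top\preceq4I$, and this also holds for $j=-1$. Chebyshev's inequality now gives $\sum_i\theta_{ji}\le4N_j/\epsilon_j^2$.

We have $\|K(x,\cdot)-K(x',\cdot)\|_{\mathcal H}^2=2\|x-x'\|$ and $K(x,x)\le3$. Apply (6) coordinatewise in $\mathcal H$. It shows that the summand of $z$ involving $z_j$ has expected squared $K$-seminorm at most
$$Cr_{j+1}N_j/\epsilon_j^2\le C2^{-j(p-3)}\epsilon^{-2}N^{1-1/p}.$$
The square roots of these bounds are summable, so Minkowski's inequality finishes the proof. ∎

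The optimality conditions for (1) provide constants $c_a$ such that the function
$$f_a=\sum_i(s\Gamma)_{ia}K(X_i,\cdot)-c_a$$
is nonnegative on $S_a$ and vanishes on the support of $\hat v_a$. Since $f_a$ vanishes somewhere, $c_a^2+\|f_a\|_{\mathcal H}^2\le C\langle s,s\rangle_K$. Furthermore,
$$\Delta_a^\top f_a=-u_a^\top|f_a|\le0,\qquad\langle s,s\rangle_K+\sum_au_a^\top|f_a|=\sum_a\xi_a^\top f_a.\tag{7}$$

**Lemma A.3.** *Let $\mathcal Z=\langle s,s\rangle_K+\sum_a\|f_a\|_1$. Then $\mathbb E\mathcal Z\le Cn^{1-1/p}$. If $P$ is a projection of rank at most $\theta n$, where $1/n\le\theta\le1$, then*
$$\mathbb E|\xi_a^\top Pf_a|\le Cn^{1-1/p}\theta^{1/6}.$$

*Proof.* Consider the nonnegative convex function
$$\Upsilon(\zeta)=\sup_{f\in\mathcal H}\big\{\zeta^\top|f|-\tfrac12\|f\|_1-\|f\|_{\mathcal H}^2\big\}.$$
We use the contraction inequality with an offset (Meir and Zhang, 2003). For independent random signs $\sigma_i$, numbers $y_i\ge0$ and any functional $\mathcal R$, it gives
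$$\mathbb E\sup_f\Big\{\sum_i\sigma_iy_i|f_i|+\mathcal R(f)\Big\}\le\mathbb E\sup_f\Big\{\sum_i\sigma_iy_if_i+\mathcal R(f)\Big\}.$$
Apply it conditionally on the moduli of $L$. With Lemma A.1, (5) and Lemma A.2, we get
$$\mathbb E\Upsilon(\mathbf 1-u_a)\le\mathbb E\Upsilon(CL)\le\mathbb E\Psi_{1/2}(CL)\le Cn^{1-1/p}.$$

By the definition of $\Upsilon$,
$$\tfrac12\|f_a\|_1\le u_a^\top|f_a|+\|f_a\|_{\mathcal H}^2+\Upsilon(\mathbf 1-u_a).$$
Together with (7) and (5), this yields
$$\mathcal Z\le C\sum_a\big\{\epsilon\mathcal Z+(\mathcal Z\,\Psi_\epsilon(\xi_a))^{1/2}+\Upsilon(\mathbf 1-u_a)\big\}.$$
Taking $\epsilon$ to be a small constant proves the first claim. For the second, apply (5) to $P\xi_a$ with $\epsilon=\theta^{1/6}$. Lemma A.2 gives $\mathbb E\Psi_\epsilon(P\xi_a)\le Cn^{1-1/p}\theta^{5/12}$, and Cauchy–Schwarz completes the proof. ∎

The next lemma turns a decomposition of the energy into a bound on the weights.

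**Lemma A.4.** *Suppose the following objects depend only on the covariates:*

- *a projection $P$ of rank at most $\theta n\le n$, with $P\mathbf 1=\mathbf 1$;*
- *matrices $H,B\succeq0$ with $\mathcal E(z)=z^\top(H+B)z$ for all zero-sum $z$;*
- *a diagonal matrix $\Lambda$ with entries in $[0,\lambda_0]$;*
- *vectors $\tilde h_a$ with $(z^\top\Lambda\tilde h_a)^2\le R_0\,\mathcal E(z)$ for all zero-sum $z$.*

*Then $\tilde\Delta=\Delta+P\xi=s-P^\perp\xi$ satisfies*
$$\mathbb E\langle\tilde\Delta,\tilde\Delta\rangle_K\le C\big\{R_1+(R_2\,\mathbb E\|\tilde\Delta\|^2)^{1/2}\big\},$$
*where*
$$R_1=n^{1-1/p}\theta^{1/6}+n\lambda_0\theta^{1/2}+\operatorname{tr}(P^\perp H)+R_0,$$
$$R_2=\|B-\Lambda\|^2+n\lambda_0^2\theta+\lambda_0^2\sum_a\|h_a-\tilde h_a\|^2.$$

*Proof.* The columns of $\tilde\Delta$ and $P^\perp\xi$ have zero sum. Hence
$$\langle\tilde\Delta,\tilde\Delta\rangle_K=\langle\tilde\Delta,s\rangle_K-\langle\tilde\Delta,P^\perp\xi\rangle_H-\langle\tilde\Delta,(B-\Lambda)P^\perp\xi-\Lambda P\xi\rangle_I-\langle\tilde\Delta,\xi\rangle_\Lambda.$$

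By (7), the first term equals $\sum_a\tilde\Delta_a^\top f_a\le\sum_a\xi_a^\top Pf_a$, and Lemma A.3 applies.

The second has expected modulus at most $C\{\mathbb E\langle\tilde\Delta,\tilde\Delta\rangle_K\operatorname{tr}(P^\perp H)\}^{1/2}$. The third has expected modulus at most $C(R_2\mathbb E\|\tilde\Delta\|^2)^{1/2}$. Both bounds follow from Cauchy–Schwarz and Lemma A.1.

For the fourth, $\Delta_a$ is supported on $S_a$, and there
$$(\xi\Gamma)_{ia}=u_{ai}-\gamma m_i=h_a(X_i)/\hat q.$$
This identity is what determines $u$. It gives
$$\langle\tilde\Delta,\xi\rangle_\Lambda=\langle P\xi,\xi\rangle_\Lambda+\hat q^{-1}\sum_a\big\{\tilde\Delta_a^\top\Lambda\tilde h_a+\tilde\Delta_a^\top\Lambda(h_a-\tilde h_a)-(P\xi_a)^\top\Lambda h_a\big\}.$$
The two terms containing $P\xi$ have expected modulus at most $Cn\lambda_0\theta^{1/2}$. The other two have expected moduli at most $C(R_0\mathbb E\langle\tilde\Delta,\tilde\Delta\rangle_K)^{1/2}$ and $C(R_2\mathbb E\|\tilde\Delta\|^2)^{1/2}$. Absorbing the factors $\mathbb E\langle\tilde\Delta,\tilde\Delta\rangle_K$ into the left side proves the lemma. ∎

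### A.3 Theorem 3.1

We prove, for every scheme $m$, that
$$\mathbb E\|\Delta\|^2\le Cn\delta,\qquad\mathbb E(s_a^\top g)^2\le Cn^{1-1/p}\delta\|g\|_{\mathcal H}^2.\tag{8}$$
Expectations now include the covariates. Put
$$\rho=n^{-1/d},\quad k=\Big\lfloor\frac d{40\ell}\Big\rfloor,\quad T_0=\frac k{36e^4\rho^2},\quad T_1=\frac{e^2C_0^2d}{\rho^2},\quad M=p^{15D},\quad\lambda_j=\omega(T_j,\infty).$$
By taking $c$ small, we may assume that $p$, $k$ and $d/(D\log p)$ exceed any given constant. In particular $32\le M\le n$ and $D\le p$. We have
$$\rho\asymp n^{-1/p},\qquad\lambda_1\asymp\frac\rho{\sqrt d},\qquad\lambda_0\asymp\lambda_1\sqrt\ell,\qquad\frac{\ell\log M}k\le C\delta.$$
We will use the representation $(G_t)_{jl}=\int e^{\mathrm iy^\top(X_j-X_l)}\varphi_t(y)\,dy$, where $\varphi_t$ is the $N(0,2tI_p)$ density.

**Step 1: close pairs.** By (A2), the expected number of ordered pairs $i\ne j$ at distance at most $\rho/(eC_0)$ is at most $2ne^{-d}$. Also, for every $x$,
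$$\mathbb Ee^{-T_1\|X-x\|^2}=\int_0^\infty e^{-y}\,\mathbb P(T_1\|X-x\|^2\le y)\,dy\le\Big(\frac{C_0^2d}{T_1}\Big)^{d/2}+n^{-2}\le\frac{2e^{-d}}n.$$
Thus $\beta_i=\sum_{j\ne i}(G_{T_1})_{ij}$ satisfies $\mathbb E\beta_i^2\le4e^{-d}$, since its terms are independent given $X_i$ and lie in $[0,1]$.

Write $W=\int_{T_1}^\infty G_t\,d\omega=\lambda_1I+W^\circ$. The entries of $W^\circ$ are nonnegative, and its $i$th row sum is at most $\lambda_1\beta_i$. The $u_{aj}$ have bounded second moments given the covariates. Therefore
$$\mathbb E\|W^\circ\|^2+\mathbb E\|W^\circ u_a\|^2\le Cn\lambda_1^2e^{-d}.\tag{9}$$

**Step 2: splitting the spectrum.** Write $x=\chi_1(x)+\chi_2(x)+\chi_3(x)$, where
$$\chi_1(x)=\min\{x,(32-x)_+\},\qquad\chi_3(x)=\min\{x,4(\sqrt x-\sqrt M)_+^2\}.$$
Let $\chi_0(x)=\{\min(\sqrt x,2\sqrt M)-2\}_+$. Then
$$0\le\chi_2(x)\le x\,I(16\le x\le4M)\le4\chi_0(x)^2.$$
With $\Pi$ the projection onto zero-sum vectors, define
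$$H=\int_0^{T_0}\Pi G_t\Pi\,d\omega+\int_{T_0}^{T_1}(\chi_2+\chi_3)(G_t)\,d\omega,\qquad B=\int_{T_0}^{T_1}\chi_1(G_t)\,d\omega+W,$$
$$\Lambda_{ii}=\lambda_0-\int_{T_0}^{T_1}\chi_3(G_t)_{ii}\,d\omega\in[0,\lambda_0].$$
By (2), $H$ and $B$ decompose the energy as Lemma A.4 requires.

Let $\chi$ be $\chi_0$ or $\chi_1$. Then $\int\chi'^2\le C\log M$. All entries of $\chi(G_t)$ have modulus at most one, because $\chi_0^2\le x$ and $0\le\chi_1\le x$. Use this bound for the close pairs of Step 1, and Proposition 1 for the other pairs. We obtain
$$\mathbb E\int_{T_0}^{T_1}\sum_{i\ne j}\chi(G_t)_{ij}^2\,d\omega\le\frac{Cn\log M}{T_0^{3/2}\rho^2}+2n\lambda_0e^{-d}\le\frac{Cn\lambda_0\log M}k.\tag{10}$$

The spectral measure of $G_t$ at the $i$th coordinate vector has mean one, so it gives mass at most $1/4$ to $\{\chi_0>0\}$. Cauchy–Schwarz then gives $\{\chi_0(G_t)_{ii}\}^2\le\frac14\{\chi_0(G_t)^2\}_{ii}$. The off-diagonal entries thus carry at least three quarters of $\|\chi_0(G_t)\|^2$, and
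$$\mathbb E\int_{T_0}^{T_1}\operatorname{tr}\chi_2(G_t)\,d\omega\le\frac{Cn\lambda_0\log M}k.\tag{11}$$

The diagonal entries of $B-\Lambda$ are $-\int_{T_0}^{T_1}\chi_2(G_t)_{ii}\,d\omega\in[-\lambda_0,0]$. Use (11) for these. For the off-diagonal entries, use (9), (10) and Cauchy–Schwarz in $t$. This yields
$$\mathbb E\|B-\Lambda\|^2\le\frac{Cn\lambda_0^2\log M}k\le Cn\lambda_1^2\delta.\tag{12}$$

**Step 3: the projection.** Partition the unit ball into at most $ne^{-d}$ cells, each contained in a ball of radius $r=3e\rho$. If $r\ge1$, one cell suffices. Otherwise $d=p$, and $(3/r)^p=ne^{-d}$ cells suffice. Let $P$ project onto the span of:

- the vectors that are polynomials of degree less than $k$ on each cell;
- the eigenvectors of $G_t$ with eigenvalue above $M$, for $t$ in the grid $\{T_0e^{j/p}:j\ge0\}\cap[T_0,T_1]$;
- the vector $g$.

The choice of $k$ gives $\binom{p+k}k\le(2ep/k)^k\le e^{d/4}$, and the grid has at most $p^2$ points. Hence
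$$\operatorname{rank}P\le ne^{-3d/4}+p^2n/M+1\le\theta n,\qquad\theta=p^{-12}.$$

For $t\le T_0$, approximate $e^{\mathrm iy^\top x}$ on each cell by its Taylor polynomial of degree $k-1$. Integrating the squared remainder against $\varphi_t$ gives
$$\operatorname{tr}(P^\perp G_t)\le n\frac{(2tr^2)^k(2k-1)!!}{(k!)^2}\le n\Big(\frac{4etr^2}k\Big)^k=n\Big(\frac t{eT_0}\Big)^k.$$
The integral of this bound over $(0,T_0)$ with respect to $\omega$ is at most $Cn\lambda_0e^{-k}$.

For $t\in[T_0,T_1]$, choose a grid point $t'$ with $|\log(t/t')|\le1/p$. Araki and Yamagami (1981) proved that $\|\,|S|-|S'|\,\|\le\sqrt2\|S-S'\|$ for Hilbert–Schmidt operators, where $|S|=(S^*S)^{1/2}$. Apply this to the operator $S:\mathbb C^n\to L^2(\mathbb R^p)$ with columns $e^{\mathrm iy^\top X_j}\varphi_t(y)^{1/2}$, and to its analogue at $t'$. We get
$$\|G_t^{1/2}-G_{t'}^{1/2}\|^2\le4n\Big\{1-\Big(\frac{2\sqrt{tt'}}{t+t'}\Big)^{p/2}\Big\}\le\frac n{4p}.$$

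The function $\chi_3^{1/2}$ is a 2-Lipschitz function of $\sqrt x$. Lipschitz functions act on symmetric matrices with the same Lipschitz constant in Frobenius norm. Since $P^\perp\chi_3(G_{t'})^{1/2}=0$,
$$\operatorname{tr}\{P^\perp\chi_3(G_t)\}\le\|\chi_3(G_t)^{1/2}-\chi_3(G_{t'})^{1/2}\|^2\le n/p.$$
Combining the two ranges of $t$ with (11),
$$\mathbb E\operatorname{tr}(P^\perp H)\le\frac{Cn\lambda_0\log M}k\le Cn\lambda_1\delta.\tag{13}$$

**Step 4: smoothness of the penalty.** If $t\le t'\le t(1+1/p)$, then $\varphi_t\le\sqrt e\,\varphi_{t'}$, and so $G_t\preceq\sqrt e\,G_{t'}$. By (2), for zero-sum $z$,
$$z^\top G_tz\le Cp\sqrt t\;\mathcal E(z).\tag{14}$$

Choose $Q_a\in\mathcal P_D$ within $\alpha_D$ of $1/\pi_a$, and put $\tilde h_a(x)=e^{-\|x\|^2/p}\{Q_a(x)-\gamma\}$. Then
$$\mathbb E\|h_a-\tilde h_a\|^2\le Cn(\alpha_D^2+p^{-2}).\tag{15}$$
With $\nu$ ranging over multi-indices,
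$$G_{1/p}=\sum_\nu\frac{(2/p)^{|\nu|}}{\nu!}\,y_\nu y_\nu^\top,\qquad y_\nu(x)=e^{-\|x\|^2/p}x^\nu.$$
Hence $y_\nu y_\nu^\top\preceq p^{2D}G_{1/p}$ for $|\nu|\le D$. The triangle inequality then gives $\tilde h_a\tilde h_a^\top\preceq4p^{4D}G_{1/p}$.

At most $n/M$ eigenvalues of $G_t$ exceed $M$. We may therefore write $\chi_3(G_t)=G_t^{1/2}J_tG_t^{1/2}$ with $\|J_t\|^2\le n/M$. For any vector $y$,
$$\Big\{\sum_iy_i\chi_3(G_t)_{ii}\Big\}^2\le\frac nM\big\|G_t^{1/2}\operatorname{diag}(y)G_t^{1/2}\big\|^2=\frac nM\,y^\top G_{2t}y.$$
Take $y=z\circ\tilde h_a$. The Schur product theorem gives $y^\top G_{2t}y\le4p^{4D}z^\top G_{2t+1/p}z$. By the definition of $\Lambda$, (14) and $M\le n$,
$$(z^\top\Lambda\tilde h_a)^2\le C\lambda_0^2\,\frac nM\,p^{4D+1}\sqrt{T_1}\;\mathcal E(z)\le Cn\lambda_1p^{-9}\,\mathcal E(z).\tag{16}$$

**Step 5: conclusion.** By (12), (13), (15) and (16), the quantities in Lemma A.4 satisfy $\mathbb ER_1\le Cn\lambda_1\delta$ and $\mathbb ER_2\le Cn\lambda_1^2\delta$. Hence
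$$\mathbb E\langle\tilde\Delta,\tilde\Delta\rangle_K\le C\lambda_1\big\{n\delta+(n\delta\,\mathbb E\|\tilde\Delta\|^2)^{1/2}\big\}.\tag{17}$$

For a reverse inequality we use the nonnegativity of the weights. The negative part of $\Delta_a$ is at most $u_a$, and $W^\circ$ has nonnegative entries. Therefore
$$\Delta_a^\top W\Delta_a\ge\lambda_1\|\Delta_a\|^2-2\|\Delta_a\|\,\|W^\circ u_a\|.$$
On the other hand, by (2),
$$\Delta_a^\top W\Delta_a\le2\mathcal E(\tilde\Delta_a)+2\xi_a^\top PWP\xi_a.$$
We also have $\operatorname{tr}(PW)\le2\lambda_1\theta n+\|W^\circ\|^2/\lambda_1$ and $\mathbb E\|P\xi\|^2\le C\theta n$. With (9), these bounds give
$$\lambda_1\mathbb E\big(\|\Delta\|^2+\|\tilde\Delta\|^2\big)\le C\,\mathbb E\langle\tilde\Delta,\tilde\Delta\rangle_K+Cn\lambda_1\delta.$$

Together with (17), this shows that $\mathbb E\|\Delta\|^2\le Cn\delta$ and $\mathbb E\langle\tilde\Delta,\tilde\Delta\rangle_K\le Cn\lambda_1\delta$. Finally, $Pg=g$, so
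$$(s_a^\top g)^2=(\tilde\Delta_a^\top g)^2\le\|g\|_{\mathcal H}^2\,\mathcal E(\tilde\Delta_a).$$
This proves (8). ∎

### A.4 Proposition 2

The argument applies to every scheme $m$. Up to an additive constant, $-U\psi$ equals $g=\int K(y,\cdot)\psi(y)\,dF(y)$. Its empirical version $g_n=n^{-1}\sum_j\psi(X_j)K(X_j,\cdot)$ satisfies $\mathbb E\|g-g_n\|_{\mathcal H}^2\le3\|\psi\|_\infty^2/n$. Now
$$(s\Gamma)_a^\top g=(s\Gamma)_a^\top(g-g_n)+\frac1n\sum_j\psi(X_j)f_a(X_j)+\frac{c_a}n\sum_j\psi(X_j).$$
Lemma A.3 gives $\mathbb E\mathcal Z\le Cn$, and $\psi$ has mean zero. Each of the three terms therefore has expected modulus at most $C\|\psi\|_\infty$. Since $\Gamma^{-1}$ is bounded, $\mathbb E|s_a^\top U\psi|\le C\|\psi\|_\infty$. ∎

### A.5 Theorem 3.3

We show, for every scheme $m$, that
$$\|\Delta\|^2=o_P(n),\qquad s_a^\top g_a=o_P(\sqrt n)\quad\text{whenever }\|g_a\|^2_{\mathcal H}=O(n^{1/p}).\tag{18}$$
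The remaining claims then follow from Appendix A.6.

Condition on covariates for which the maximum in (A2′) is at most $p^{-1/2+o(1)}$. These points are separated by a constant, so a volume bound gives $n^{1/p}=O(1)$. Put $r_i=\|X_i\|$ and $\kappa_n=\log n/\log p$.

Expand $G_t=\sum_{j\ge0}G_{t,j}$, where $G_{t,j}\succeq0$ has entries $e^{-t(r_i^2+r_l^2)}(2tX_i^\top X_l)^j/j!$. For $j\ge1$, the matrix $K_j=\int G_{t,j}\,d\omega$ has entries
$$a_j\,(2X_i^\top X_l)^j\,(r_i^2+r_l^2)^{1/2-j}.$$
Here $a_j\asymp j^{-3/2}$ are the Taylor coefficients of $1-\sqrt{1-x}$.

Fix a small $\epsilon>0$ and define
$$B=\sum_{j>(1+\epsilon)\kappa_n}K_j,\qquad H=\Pi(K-B)\Pi\succeq0,\qquad\Lambda=\lambda I,\qquad\lambda=\sqrt2\,r_0\sum_{j>(1+\epsilon)\kappa_n}a_j\asymp\kappa_n^{-1/2}.$$
The diagonal entries of $B$ are $\lambda\{1+o(1)\}$. Its other entries have modulus at most $\lambda n^{-(1+\epsilon)/2+o(1)}$. Hence $\|B-\Lambda\|^2=o(n\lambda^2)$. In the same way, $\sum_{j>3\kappa_n}K_j$ has diagonal entries of order $\lambda$ and absolute off-diagonal row sums $o(\lambda)$. Thus $\mathcal E(z)\ge c\lambda\|z\|^2$ for all zero-sum $z$.

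The terms with $(1-\epsilon)\kappa_n<j\le(1+\epsilon)\kappa_n$ have total trace at most $Cn\lambda\{\epsilon+o(1)\}$ if $\kappa=\infty$. If $\kappa<\infty$ and $\epsilon$ is small, there are eventually no such terms.

Split the radii into $\lceil n^{\epsilon/2}\rceil$ equal intervals. Let $P$ project onto the span of $g_0$, $g_1$ and the vectors that, on each radial shell, are polynomials of degree at most $(1-\epsilon)\kappa_n$ in $X_i/r_i$. Its rank is $O(n^{1-\epsilon/2})$.

Obtain $X_i'$ by rounding the radius of $X_i$ down to the endpoint of its interval. The coordinates of degree $j\le(1-\epsilon)\kappa_n$ of the Gaussian feature map $e^{-t\|x\|^2}\bigoplus_j(2t)^{j/2}x^{\otimes j}/\sqrt{j!}$, evaluated at the $X_i'$, lie in the range of $P$. These degrees therefore contribute to $\operatorname{tr}(P^\perp H)$ at most
$$\sum_i\int2\big(1-e^{-t\|X_i-X_i'\|^2}\big)\,d\omega=2\sum_i\|X_i-X_i'\|\le2n^{1-\epsilon/2}.$$

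Apply Lemma A.4 with $\tilde h_a=Q_a-\gamma$ and $R_0=\lambda^2\max_a\|Q_a\|_{\mathcal H}^2$. Since $c(\log n)^{-1/2}\le\lambda\le C$, we have $R_1\le Cn\lambda\{\epsilon+o(1)\}$ and $R_2=o_P(n\lambda^2)$. The lower bound on $\mathcal E$ then gives
$$\mathbb E\big[\langle\tilde\Delta,\tilde\Delta\rangle_K+\lambda\|\Delta\|^2\bigm|X_1,\dots,X_n\big]\le Cn\lambda\{\epsilon+o_P(1)\},$$
with $C$ independent of $\epsilon$. Since $s_a^\top g_a=\tilde\Delta_a^\top g_a$ and $\epsilon$ is arbitrary, (18) follows. ∎

### A.6 Theorems 3.2 and 4.1

Under either set of assumptions, (8) or (18), together with Appendix A.4, gives $\|\Delta\|^2=o_P(n)$ and $s_a^\top\mu_a=o_P(\sqrt n)$. The weights do not use the outcomes, so
$$\mathbb E\{(\Delta_a^\top\varepsilon)^2\mid X,A,m\}\le C\|\Delta\|^2.$$

Put $t_i=\mu_1(X_i)-\mu_0(X_i)-\tau$. We have the exact identity
$$\Big(\sum_im_i\Big)\{\hat\tau(m)-\tau\}=m^\top t+(u_1-u_0)^\top\varepsilon+(\Delta_1-\Delta_0)^\top\varepsilon+s_1^\top\mu_1-s_0^\top\mu_0.$$
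Since $n^{-1}\sum m_i\to1$ in probability,
$$\sqrt n\{\hat\tau(m)-\tau\}=n^{-1/2}\sum_i(m_i\phi_i+b_i\phi_i')+o_P(1),\tag{19}$$
where
$$\phi_i=t_i+\gamma(2A_i-1)\varepsilon_i,\qquad\phi_i'=(2A_i-1)h_{A_i}(X_i)\varepsilon_i.$$
These variables are centered and have bounded fourth moments, with $\mathbb E\phi_i^2=V_0$ and $\mathbb E(\phi_i+\phi_i')^2=V$. Taking $m=\mathbf 1$ and applying Lyapunov's theorem proves Theorem 3.2.

Subtracting the two versions of (19) gives
$$\sqrt n(\hat\tau^*-\hat\tau)=n^{-1/2}\sum_i\{(m_i-1)\phi_i+(b_i-1)\phi_i'\}+o_P(1).\tag{20}$$
By Markov's inequality, the remainder is also negligible conditionally on the data, in probability.

Under (R2), $\operatorname{Var}m_i=1$ and $\operatorname{Var}b_i=\operatorname{Cov}(m_i,b_i)=(1-q)/q$. The conditional variance of the leading term of (20) is therefore
$$V_0+\frac{1-q}q\,\mathbb E(2\phi_i\phi_i'+\phi_i'^2)+o_P(1)=V^*+o_P(1).$$
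By (A4), $V^*\ge V_0$ is bounded away from zero. The Berry–Esseen theorem gives the stated limit.

Under (R1), the pairs $(m_i,b_i)$ are exchangeable, and both coordinates average to one. Given the data, the leading term thus has the law of $\sum_ic_{i,\sigma(i)}$. Here $\sigma$ is an independent uniform permutation and
$$c_{ij}=n^{-1/2}\{(m_j-1)(\phi_i-\bar\phi)+(b_j-1)(\phi_i'-\bar\phi')\}.$$
For an array with zero row and column sums, Bolthausen (1984) bounds the Kolmogorov distance between this permutation sum and $N(0,\varsigma^2)$ by $C\sum|c_{ij}|^3/(n\varsigma^3)$, where $\varsigma^2=\sum c_{ij}^2/(n-1)$.

Any two multinomial counts converge to independent Poisson(1) variables and have bounded moments of every order. The empirical moments of $(m_j,b_j)$ therefore converge in probability to their Poisson values. Hence $\varsigma^2=V^*+o_P(1)$ with $q=1-e^{-1}$, and Bolthausen's bound is $O_P(n^{-1/2})$. This proves the limit under (R1).

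The coverage formula follows from convergence of the bootstrap quantiles and the asymptotic normality of $\hat\tau$. Finally,
$$V-V^*=\frac{2q-1}q\,\mathbb E\big[\{\pi_A(X)^{-2}-\gamma^2\}\varepsilon^2\big].$$
The expectation is bounded away from zero by (A1) and (A4), and $V$ is bounded. Under (R1), $q>1/2$. Under (R2), Cauchy–Schwarz gives $1=(\mathbb Em_1)^2\le q\,\mathbb Em_1^2=2q$, with equality exactly when $m_1\in\{0,2\}$. ∎

### A.7 The examples of Section 3

Let $N\sim N(0,I_p)$. For zero-sum $z$, put $F_N(y)=\sum_iz_iI(N^\top X_i\le y)$. Since $\|x\|=\sqrt{\pi/2}\,\mathbb E|N^\top x|$,
$$\mathcal E(z)=\sqrt{2\pi}\;\mathbb E_N\int F_N(y)^2\,dy.$$
For a multi-index with $|\nu|=j\ge1$, the Hermite polynomial $\mathrm{He}_\nu$ satisfies $x^\nu=\mathbb E\{\mathrm{He}_\nu(N)(N^\top x)^j\}/j!$. Integration by parts gives
$$\Big\{\sum_iz_i(N^\top X_i)^j\Big\}^2\le2j^2\|N\|^{2j-1}\int F_N^2.$$
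By Cauchy–Schwarz, $(\sum_iz_iX_i^\nu)^2\le C_jp^j\mathcal E(z)$ for every finite configuration in the ball. Hence $\|x^\nu\|_{\mathcal H}^2\le C_jp^j$, and $\|Q\|_{\mathcal H}^2\le C_Dp^{3D}$ for $Q\in\mathcal P_D$. This verifies (A5) when $p\log p=o(\log n)$. Letting $D$ grow slowly, it also verifies (A3′) for the logistic example when $\kappa=\infty$.

For binary covariates, $-\|x-y\|=\sqrt2\{\sum_{j\ge1}a_j(x^\top y)^j-1\}$. Under the uniform law, each multilinear monomial of degree $j\ge1$ is an eigenfunction of this kernel, with eigenvalue at least $a_jp^{-j}$. The uniform law has density at most $n^{1/4}$ with respect to $F$. Every $Q\in\mathcal P_D$ is therefore a constant plus $U\psi$, with $\|\psi\|_\infty\le C_Dp^{2D}n^{1/4}=o(\sqrt n)$. ∎
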